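# Total Unimodularity and the Product Bound for Two-Sided Probabilistic Constraints with Poisson and Binomial Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider probabilistic constraints of the form $P(l\le AX\le u)\ge p$, where $X$ has independent integer valued components. If $A$ is a 0–1 matrix and only upper bounds are present, then the joint probability majorizes the product of the individual ones. We determine the 0–1 matrices for which this remains true for two-sided constraints centered at the means. For Poisson variables, and for binomial variables with a common success probability, they are exactly the totally unimodular matrices.

A modified bound holds for arbitrary intervals and, in the binomial case, for arbitrary parameters and signed totally unimodular matrices. It extends Schrijver's lower bounds for perfect matchings and Eulerian orientations to the 0–1 solutions of every totally unimodular system. The proof rests on an ultra logconcavity theorem.

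For network matrices and their transposes we prove a product bound for all logconcave distributions, including the geometric. For the transposes we also prove the analogue of the Gaussian correlation inequality for two groups of constraints with a common barycenter.

**Keywords:** Stochastic programming, probabilistic constraints, Poisson distribution, binomial distribution, total unimodularity, logconcavity, correlation inequalities.

**AMS subject classification:** 90C15, 60E15, 05A20

## 1 Introduction

The subject of this paper is the probabilistic constraint in the problem

$$
\begin{array}{rl}
\min & c^Tx\\
\text{subject to} & P(T_1x\le Y\le T_2x)\ge p\\
& x\in\mathcal D,
\end{array}\tag{1}
$$

where $\mathcal D$ is a polyhedron and $Y=AX$. Here $A$ is an $m\times n$ matrix with rows $a_1,\dots,a_m$, and $X_1,\dots,X_n$ are independent integer valued random variables. For example, $X_j$ may be the traffic on a route and $Y_i$ the load of a link. The general theory of such problems can be found in [14], and that of the discrete case in [5].

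Liu and Prékopa [12] treated the case of a 0–1 matrix with upper bounds only. For Poisson and binomial variables they showed that

$$P(Y_1\le u_1,\dots,Y_m\le u_m)\ge\prod_{i=1}^mP(Y_i\le u_i),\tag{2}$$

and obtained a convex problem by imposing the constraint on the right hand side. Inequality (2) expresses the positive correlation of monotone events [6], and its normal counterpart is a case of Slepian's inequality.

Two-sided constraints are not monotone. For the normal distribution, the product bound for symmetric intervals is due to Khatri [10] and Šidák [20]. Szarek and Werner [22] replaced symmetry by a condition on barycenters. Royen [15] proved the positive correlation of any two symmetric convex sets, and Nakamura and Tsuji [13] that of any two convex sets with a common barycenter. These results place no restriction on the matrix. We will see that for Poisson variables the matrix is decisive.

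Call the interval $[l_i,u_i]$ *centered* if it has positive probability and $E(Y_i\mid l_i\le Y_i\le u_i)=EY_i$. Infinite endpoints are allowed. Our main result, Theorem 3.3, concerns the inequality

$$P(l_i\le Y_i\le u_i,\ i=1,\dots,m)\ \ge\ \prod_{i=1}^mP(l_i\le Y_i\le u_i).\tag{3}$$

*For a 0–1 matrix $A$, inequality (3) holds for all independent Poisson variables and all centered intervals if and only if $A$ is totally unimodular. The same is true for binomial variables with a common success probability.*

Some centering is needed, as two equal rows with disjoint intervals show. For arbitrary intervals, Theorem 3.2 replaces each factor in (3) by a quantity obtained from a one-dimensional convex minimization.

If each interval is a single point, then (3) is a quantitative form of the integrality of totally unimodular polyhedra. For incidence matrices of graphs, bounds of this kind go back to Schrijver [17, 19]. Gurvits [7] introduced the method of capacities, which yields further such bounds through stable and Lorentzian polynomials [2, 4, 8]. Those classes of polynomials do not cover general totally unimodular matrices.

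Leake and Mohammadi Yekta [11] recently proved that the number of lattice points of a totally unimodular polytope is logconcave along lines as a function of the right hand side. They deduced capacity bounds with a factor $k^k/(k+1)^{k+1}$, of order $1/k$, for each row. Their theorem is our starting point. For Poisson and binomial weights we strengthen the logconcavity of a row sum to ultra logconcavity (Theorem 3.1). This gives the factors of order $1/\sqrt k$ previously obtained for graphs, and it allows intervals in place of equations.

Section 2 contains the basic inequalities. Section 3 treats Poisson and binomial variables and arbitrary totally unimodular matrices. Section 4 treats arbitrary logconcave variables under a further condition on the matrix, which we verify for network matrices and their transposes. Applications are given in Section 5.

## 2 Inequalities for weighted sums over integer points

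A sequence $w:\mathbb Z\to[0,\infty)$ is *logconcave* if its support is an interval and $w(k)^2\ge w(k-1)w(k+1)$ for all $k$. Products and pointwise limits of logconcave sequences are logconcave.

A matrix is *totally unimodular* (TU) if all its minors are $0$ or $\pm1$. This property is preserved by repeating or negating rows and columns and by appending unit vectors. We use the theorem of Ghouila-Houri (see [18, Chapter 19]): a matrix is TU if and only if every subset of its columns has a signed sum with entries in $\{0,\pm1\}$.

### 2.1 Shifts of a totally unimodular system

Let $A$ be TU. Let $w_1,\dots,w_n$ and $f_1,\dots,f_m$ be logconcave, and let the $w_j$ have finite supports. For $t\in\mathbb Z^m$ put

$$Z(t)=\sum_{x\in\mathbb Z^n}\prod_{j=1}^nw_j(x_j)\prod_{i=1}^mf_i(a_ix+t_i).\tag{4}$$

The following lemma is a weighted form of [11, Theorem 3.1]. We reproduce the argument of that paper, which has an antecedent in [3].

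**Lemma 2.1.** *For all $t,d\in\mathbb Z^m$ we have $Z(t+d)Z(t-d)\le Z(t)^2$.*

*Proof.* Let $M=\binom IA$, and extend $t$ and $d$ by zeros to the rows of $I$. Congruences are modulo 2, and absolute values are taken componentwise. For integer vectors $c,r$ with $r\equiv Mc$, let $N_d(c,r)$ be the number of $u\in\mathbb Z^n$ such that $u\equiv c$ and $|Mu+2d|\le r$. We first show that

$$N_d(c,r)\le N_0(c,r).\tag{5}$$

Both sides vanish unless $r\ge0$. For $r\ge0$ we use induction on the sum of the components of $r$. Writing a pair $u,u'$ as $y+v,\ y-v$, we obtain

$$N_d(c,r)^2=\sum_{v\in\mathbb Z^n}N_d(c+v,\ r-|Mv|).$$

The term $v=0$ equals $N_d(c,r)$, and (5) is already known for all the other terms. Hence $N_d^2-N_d\le N_0^2-N_0$ at $(c,r)$.

By Ghouila-Houri's theorem there is a $u\equiv c$ with $|Mu|\le1$. Since $Mu\equiv r$, it satisfies $|Mu|\le r$, and so $N_0\ge1$. The function $s^2-s$ is strictly increasing for $s\ge1$, which proves (5).

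Now expand $Z(t+d)Z(t-d)$ as a sum over $x,x'$, and put $c=x+x'$, $u=x-x'$. Only finitely many values of the $f_i$ occur, so we may assume that their supports are finite. A row $e$ of $M$ with weight $\varphi$ contributes the factor

$$\varphi\Big(t_e+\frac{(Mc)_e+k}2\Big)\,\varphi\Big(t_e+\frac{(Mc)_e-k}2\Big),\qquad k=(Mu+2d)_e.$$

On the integers $k\equiv(Mc)_e$ this is an even function, nonincreasing in $|k|$. It is therefore a nonnegative combination of the indicators of $|k|\le r_e$ with $r_e\equiv(Mc)_e$. Thus $Z(t+d)Z(t-d)$ is a nonnegative combination of the numbers $N_d(c,r)$, with coefficients that do not depend on $d$. The assertion follows from (5). □

We need a version in which the midpoint is not an integer point.

**Lemma 2.2.** *Let $a\in\mathbb Z^m$ be a column such that $(A\ \ a)$ is TU. Then, for all $t,d\in\mathbb Z^m$,*

$$Z(t+d)\,Z(t+a-d)\le Z(t)\,Z(t+a).\tag{6}$$

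*Moreover, the sequence $k\mapsto Z(t+ka)$ is logconcave.*

*Proof.* Take $K$ copies $x^1,\dots,x^K$ of the variables and one further variable $y\in\{0,1\}$, whose two values have weights $1$ and $\tau>0$. Apply the functions $f_i$ to each of the vectors $Ax^s+ay+t$, $s=1,\dots,K$.

The matrix of this system is TU. Indeed, the signs in Ghouila-Houri's theorem can be chosen in each copy separately, and then normalized so that they agree on the common column. The sum (4) for the new system is $Z(t)^K+\tau Z(t+a)^K$.

Apply Lemma 2.1 with the shift $d$ in every copy, and keep one term of each factor on the left. This gives

$$\tau\,Z(t+d)^KZ(t+a-d)^K\le\big(Z(t)^K+\tau Z(t+a)^K\big)^2.$$

Dividing by $\tau$ and taking the infimum over $\tau$, we get

$$\big(Z(t+d)Z(t+a-d)\big)^K\le4\big(Z(t)Z(t+a)\big)^K.$$

Taking $K$th roots and letting $K\to\infty$ proves (6).

Finally, take for $d$ the multiples of $a$. Lemma 2.1 gives the three-term inequality for $Z(t+ka)$. Together with (6), it also shows that there is a positive term between any two nonadjacent positive terms. □

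### 2.2 Capacities

For a summable function $F:\mathbb Z^n\to[0,\infty)$ and $z\in\mathbb R^n$, define

$$C_z(F)=\lim_{L\to\infty}\ \inf_{\theta\in\mathbb R^n}\sum_{\|x\|_\infty\le L}F(x)\,e^{\theta^T(x-z)}.\tag{7}$$

The limit is increasing, and $C_z(F)\le\sum F$. Apart from the truncation, this is the capacity of [7].

**Lemma 2.3.**

*(a) If $F_k\downarrow F$ and $F_1$ has finite support, then $C_z(F_k)\downarrow C_z(F)$.*

*(b) If $n=1$, or if $z$ is in the relative interior of the convex hull of the support of $F$, then the truncation in (7) can be omitted.*

*(c) If $F\ne0$ has barycenter $z$, then $C_z(F)=\sum F$.*

*Proof.* Part (a) is an interchange of two infima.

For (b), let $z$ be in the relative interior, and restrict $\theta$ to the linear space parallel to the affine hull of the support. For large $L$, the sets on which the truncated sum is at most $C_z(F)$ are nonempty, compact and decreasing in $L$. At a common point of these sets the full sum is at most $C_z(F)$, as required. In the remaining cases with $n=1$, both infima equal $F(z)$ if $z$ is an endpoint of the convex hull, and both equal $0$ if $z$ lies outside it.

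A barycenter lies in the relative interior, so (c) follows from (b) and Jensen's inequality. □

**Lemma 2.4.** *Let $W:\mathbb Z\to[0,\infty)$, let $f$ and $g$ be logconcave, and assume that $W,Wf,Wg,Wfg$ are summable. Then, for every real $z$,*

$$C_z(Wfg)\,C_z(W)\ge C_z(Wf)\,C_z(Wg).\tag{8}$$

*Proof.* By (7) we may assume that $W$ has finite support. Let $S$ be the smallest interval of integers containing this support.

We may also assume that $f$ and $g$ are positive on $S$. Indeed, a nonzero logconcave sequence on $S$ can be continued beyond its support by geometric tails of ratio $\varepsilon$. For small $\varepsilon$ the result is logconcave, and Lemma 2.3(a) applies as $\varepsilon\downarrow0$. Finally, both sides of (8) are equal unless $\min S<z<\max S$, so we assume this too.

Let $\phi=\ln f$, $\psi=\ln g$ and $\Lambda(s,t)=\ln C_z(Wf^sg^t)$. The minimizing $\theta$ is a smooth function of $(s,t)$. Let $\xi$ have distribution proportional to $W(k)f(k)^sg(k)^te^{\theta k}$ at this $\theta$. Differentiation gives

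$$\frac{\partial^2\Lambda}{\partial s\,\partial t}=\operatorname{Cov}(\phi(\xi),\psi(\xi))-\frac{\operatorname{Cov}(\phi(\xi),\xi)\operatorname{Cov}(\psi(\xi),\xi)}{\operatorname{Var}\xi}=E\big[\tilde\phi(\xi)\psi(\xi)\big],$$

where $\tilde\phi$ is $\phi$ minus its least squares affine approximation.

The function $\tilde\phi$ is concave and orthogonal to all affine functions. In particular, the subset of $S$ on which $\tilde\phi\ge0$ is a nonempty interval $[k_1,k_2]$. Let $\ell$ be the affine function that agrees with $\psi$ at $k_1$ and $k_2$, or a supporting line at $k_1$ if $k_1=k_2$. Then $\tilde\phi\,(\psi-\ell)\ge0$ on $S$, so the mixed derivative is nonnegative. Integration over the unit square gives (8). □

## 3 The case of Poisson and binomial random variables

In Sections 3.1 and 3.2 the matrix $A$ is TU and has no zero row, and the $f_i$ are bounded logconcave sequences, such as indicators of intervals. We consider two cases.

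**(P)** $A$ is a 0–1 matrix, and $X_j$ is Poisson with parameter $\lambda_j>0$.

**(B)** $A$ may have negative entries, and $X_j$ is binomial with parameters $n_j\ge1$ and $0<p_j<1$.

In case (B) put

$$N_i=\sum_j|a_{ij}|n_j,\qquad L_i=-\sum_{j:\,a_{ij}=-1}n_j.$$

Then $Y_i$ takes its values between $L_i$ and $L_i+N_i$.

### 3.1 Ultra logconcavity

**Theorem 3.1.** *Fix a row $i$, and let*

$$s_k=E\Big[\prod_{h=1}^mf_h(Y_h);\ Y_i=k\Big].$$

*In case (P) the sequence $k!\,s_k$, $k\ge0$, is logconcave. In case (B) the sequence $s_{L_i+k}/\binom{N_i}k$, $0\le k\le N_i$, is logconcave.*

*Proof.* Consider case (B). By repeating columns we may assume that all $X_j$ are 0–1 valued. Replace $X_j$ by $1-X_j$ whenever $a_{ij}=-1$. This negates a column and translates the arguments of the $f_h$. We may thus assume that $Y_i=\sum_{j\in D}X_j$, where $|D|=N=N_i$.

For $\eta\in\mathbb R^D$, let $s_k(\eta)$ be defined as $s_k$, with the additional factor $\exp(\sum_{j\in D}\eta_jX_j)$ in the expectation. Let $s_{k,j}^{\,\varepsilon}(\eta)$ be the part of $s_k(\eta)$ on which $X_j=\varepsilon$.

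Append to $A$ a copy of row $i$ and the unit row $j$, both with the indicator of $\{0\}$ as weight. Then $s_{k,j}^{\,\varepsilon}$ is a sum of type (4), in which the two new rows are shifted by $-k$ and $-\varepsilon$. Lemma 2.2, with the unit column belonging to the second new row, gives

$$s_{k+1,j}^{\,1}\ s_{k-1,j}^{\,0}\le s_{k,j}^{\,1}\ s_{k,j}^{\,0}.\tag{9}$$

Omitting the second new row, we see from the same lemma that $s_k(\eta)$ is logconcave in $k$.

Fix $1\le k\le N-1$ with $s_{k-1}s_{k+1}>0$. It remains to prove that

$$\rho:=\frac{s_{k-1}s_{k+1}}{s_k^2}\le\frac{k(N-k)}{(k+1)(N-k+1)}.\tag{10}$$

The function

$$\Phi(\eta)=\ln s_{k+1}(\eta)+\ln s_{k-1}(\eta)-2\ln s_k(\eta)$$

is smooth and nonpositive. Hence, for $\delta>0$, the function $\Phi(\eta)-\delta\sqrt{1+\|\eta\|^2}$ attains its maximum. At a maximum point we have $\Phi(\eta)\ge\Phi(0)=\ln\rho$ and $\|\nabla\Phi(\eta)\|\le\delta$. At this point put

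$$q_j=\frac{s^{\,1}_{k,j}}{s_k},\qquad q_j^\pm=\frac{s^{\,1}_{k\pm1,j}}{s_{k\pm1}}.$$

These numbers lie in $[0,1]$, and

$$\sum_{j\in D}q_j=k,\qquad\sum_{j\in D}q_j^\pm=k\pm1,\qquad\frac{\partial\Phi}{\partial\eta_j}=q_j^++q_j^--2q_j.$$

By (9) they also satisfy

$$\rho\,q_j^+(1-q_j^-)\le q_j(1-q_j).\tag{11}$$

Let $\delta\to0$ along a sequence for which they all converge. In the limit $q_j^\pm=q_j\pm\alpha_j$, where $\sum_j\alpha_j=1$, and (11) becomes

$$\rho\,\big(q_j(1-q_j)+\alpha_j+\alpha_j^2\big)\le q_j(1-q_j).$$

Sum this over $j\in D$, and write $V=\sum_jq_j(1-q_j)$. The Cauchy–Schwarz inequality gives $\sum_j\alpha_j^2\ge1/N$ and $V\le k(N-k)/N$. Therefore

$$\rho\le\frac V{V+1+1/N}\le\frac{k(N-k)}{k(N-k)+N+1},$$

which is (10).

In case (P), replace $X_j$ by a binomial variable with parameters $(K,\lambda_j/K)$, and let $K\to\infty$. The distributions converge in total variation, so the logconcave sequences $N_i^ks_k/\binom{N_i}k$ converge to the Poisson sequence $k!\,s_k$. □

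**Remark.** Kahn and Neiman [9] also derive ultra logconcavity from inequalities for two copies of a measure. Their hypothesis and their method, based on the Johnson scheme, are different.

### 3.2 The product bound

For each row we define a reference distribution $W_{i,\mu}$ with mean $\mu$.

- In case (P) it is the Poisson distribution with parameter $\mu\ge0$.
- In case (B) it is the binomial distribution with parameters $N_i$ and $(\mu-L_i)/N_i$, translated by $L_i$. Here $L_i\le\mu\le L_i+N_i$.

We call these values of $\mu$ *admissible*. If $\mu=EY_i$, then $W_{i,\mu}$ is the distribution of $Y_i$ in case (P). The same holds in case (B) if $A$ is a 0–1 matrix and the $p_j$ are equal. Let

$$\kappa_i(\mu)=C_\mu(W_{i,\mu}f_i)=\inf_{\theta\in\mathbb R}\sum_kW_{i,\mu}(k)f_i(k)\,e^{\theta(k-\mu)}.\tag{12}$$

**Theorem 3.2.** *In cases (P) and (B), for every vector $\mu$ with admissible components,*

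$$E\prod_{i=1}^mf_i(Y_i)\ \ge\ \Big(\inf_{\theta\in\mathbb R^m}E\,e^{\theta^T(Y-\mu)}\Big)\prod_{i=1}^m\kappa_i(\mu_i).\tag{13}$$

*In particular,*

$$E\prod_{i=1}^mf_i(Y_i)\ \ge\ \prod_{i=1}^m\kappa_i(EY_i).\tag{14}$$

*Proof.* We exchange the factors one at a time, as in [7]. For $r=0,\dots,m$ let

$$H_r(\theta_{r+1},\dots,\theta_m)=E\Big[\prod_{i\le r}f_i(Y_i)\prod_{i>r}e^{\theta_i(Y_i-\mu_i)}\Big].$$

It is enough to prove that, for $r\ge1$ and fixed $\theta_{r+1},\dots,\theta_m$,

$$H_r\ge\kappa_r(\mu_r)\,\inf_{\theta_r}H_{r-1}.\tag{15}$$

Let $s(k)$ be the expectation defining $H_r$, with $f_r$ replaced by the indicator of $\{k\}$. Then $H_r=\sum sf_r$, and $\inf_{\theta_r}H_{r-1}=C_{\mu_r}(s)$ by Lemma 2.3(b).

If $\mu_r$ is an endpoint of the admissible range, then the right hand side of (15) is $f_r(\mu_r)s(\mu_r)$, and (15) is clear.

Otherwise let $W=W_{r,\mu_r}$. Up to a constant, the exponential factors only change the parameters $\lambda_j$ or $p_j$. Theorem 3.1 therefore shows that $s=Wg$ with a logconcave $g$. Since $C_{\mu_r}(W)=1$, Lemma 2.4 yields

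$$H_r=\sum Wgf_r\ge C_{\mu_r}(Wgf_r)\ge C_{\mu_r}(Wf_r)\,C_{\mu_r}(Wg).$$

This is (15), and (13) follows. For $\mu=EY$ the infimum in (13) equals $1$ by Jensen's inequality. □

### 3.3 Characterization of the matrices

**Theorem 3.3.** *For a 0–1 matrix $A$ the following are equivalent.*

*(a) $A$ is totally unimodular.*

*(b) Inequality (3) holds for all independent Poisson variables $X_j$ and all centered intervals.*

*(c) Inequality (3) holds for all independent binomial variables $X_j$ with a common success probability and all centered intervals.*

*Proof.* Zero rows can be disregarded. Assume (a), and let $f_i$ be the indicator of a centered interval. In (b) and (c) the reference distribution with mean $EY_i$ is that of $Y_i$. Hence $\kappa_i(EY_i)=P(l_i\le Y_i\le u_i)$ by Lemma 2.3(c), and (14) becomes (3).

Now assume that $A$ is not TU, and take a square submatrix $B$ with $\Delta=|\det B|\ge2$. The matrix $B^{-1}$ is not integral, so there is an integer vector $b$ for which $B^{-1}b$ is not integral. By adding a large multiple of $B\mathbf 1$ to $b$, we can arrange that $B^{-1}b>0$. Then also $b>0$.

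Let $K$ be a large integer. Put $z_j=1/K$ for the columns outside $B$. Choose the other $z_j$ so that $a_iz=b_i$ for the rows of $B$. These $z_j$ are positive and converge to the components of $B^{-1}b$. Every $K\Delta z_j$ is an integer.

Let $X_j$ be Poisson with mean $z_j$, or binomial with parameters $K\Delta z_j$ and $1/(K\Delta)$. Take the interval $\{b_i\}$ for the rows of $B$ and the whole line for the other rows. All these intervals are centered.

The joint event is impossible unless some $X_j$ outside $B$ is nonzero, so its probability tends to $0$ as $K\to\infty$. The product in (3) tends to $\prod_ib_i^{b_i}e^{-b_i}/b_i!>0$. Thus both (b) and (c) fail. □

Equality holds in (3) when the rows have disjoint supports. We also obtain a discrete form of the Szarek–Werner inequality [22].

**Corollary 3.1.** *Let $A$ be a TU 0–1 matrix. Let the $X_j$ be Poisson, or binomial with a common success probability. Assume that the events*

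$$\mathcal E=\{l_i\le Y_i\le u_i,\ i<m\},\qquad\mathcal F=\{l_m\le Y_m\le u_m\}$$

*have positive probabilities and that $E(Y_m\mid\mathcal E)=E(Y_m\mid\mathcal F)$. Then $P(\mathcal E\cap\mathcal F)\ge P(\mathcal E)P(\mathcal F)$.*

*Proof.* Let $W$ be the distribution of $Y_m$, and let $f$ be the indicator of $[l_m,u_m]$. By Theorem 3.1, the sequence $g(k)=P(\mathcal E\mid Y_m=k)$ is logconcave. Apply (8) with $z$ equal to the common conditional mean. By Lemma 2.3(c) its right hand side is $P(\mathcal E)P(\mathcal F)$. Its left hand side is at most $P(\mathcal E\cap\mathcal F)$. □

## 4 The case of geometric and other logconcave random variables

The conclusion of Theorem 3.1 fails for geometric variables, so a different argument is needed. We separate two groups of constraints by duplicating the variables one at a time. This scheme was used for stable polynomials in [1, 21]. Here Lemma 2.2 takes the place of stability. The resulting bounds are related to the Bethe approximation, which Ruozzi [16] showed to be a lower bound for log-supermodular models.

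### 4.1 An inequality for two variables

**Lemma 4.1.** *Let $S$ be a finite interval of integers, and let $w$ be positive and logconcave on $S$ and zero elsewhere. Let $K$ be a positive function on $S\times S$ with the following properties:*

*(i) $K(s+1,t)K(s,t+1)\le K(s,t)K(s+1,t+1)$;*

*(ii) for every logconcave $r$, the sums $\sum_{t\in S}K(s,t)r(t)$ and $\sum_{s\in S}r(s)K(s,t)$ are logconcave on $S$.*

*Then, for every real $z$,*

$$C_z\big(w(s)K(s,s)\big)\,C_z(w)\ \ge\ C_{(z,z)}\big(w(s)w(t)K(s,t)\big).\tag{16}$$

*Proof.* The two sides are equal unless $\min S<z<\max S$, so we assume this. Multiplying $w(s)$ by $ce^{\eta(s-z)}$ multiplies both sides by $c^2$. Hence we may assume that $w$ is a probability distribution with mean $z$, so that $C_z(w)=1$.

Denote the right hand side of (16) by $\gamma$. Multiplying $K(s,t)$ by $e^{\theta(s-z)}$ changes neither $\gamma$ nor the hypotheses. It is therefore enough to prove that

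$$\sum_sw(s)K(s,s)\ge\gamma.$$

Let $\rho$ be the Perron eigenvalue of the positive matrix $K(s,t)w(t)$, and let $r>0$ be its right eigenvector. This vector is the limit of the normalized iterates of the constant vector, so it is logconcave by (ii).

By (i), the rows of the stochastic matrix

$$Q(s,t)=\frac{K(s,t)w(t)r(t)}{\rho\,r(s)}$$

increase in likelihood ratio. Their distribution functions $F_s(t)$ are consequently nonincreasing in $s$. Put $F_{s-1}(s-1)=0$ for $s=\min S$. Then

$$\frac1\rho\sum_sw(s)K(s,s)=\sum_s\big(F_s(s)-F_s(s-1)\big)\ge\sum_s\big(F_s(s)-F_{s-1}(s-1)\big)=1.$$

It remains to show that $\rho\ge\gamma$. By (ii), the sequence

$$g_\alpha(t)=\sum_sw(s)e^{\alpha(s-z)}K(s,t)$$

is logconcave. The eigenvalue equation and Lemma 2.4 give

$$\rho\,C_z(wr)=\inf_\alpha\sum_tw(t)r(t)g_\alpha(t)\ge C_z(wr)\,\inf_\alpha C_z(wg_\alpha)=C_z(wr)\,\gamma.$$

Since $C_z(wr)>0$, the lemma is proved. □

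### 4.2 Two groups of constraints

Let the rows of $A$ be partitioned into two sets $I$ and $J$. To *split* a column is to replace it by two columns: one retains its entries in $I$, the other retains its entries in $J$, and both are zero elsewhere. Let $A^{(k)}$ be the matrix in which the first $k$ columns are split. We call the partition *separable* if, for some order of the columns, all of $A^{(0)},\dots,A^{(n)}$ are TU.

Let $X_j$ have a logconcave probability function $w_j$, and let the $f_i$ be bounded and logconcave. Put

$$w(x)=\prod_jw_j(x_j),\qquad f_I(x)=\prod_{i\in I}f_i(a_ix),\qquad f_J(x)=\prod_{i\in J}f_i(a_ix).$$

**Theorem 4.1.** *If the partition is separable, then for every $z\in\mathbb R^n$*

$$C_z(wf_If_J)\,C_z(w)\ge C_z(wf_I)\,C_z(wf_J).\tag{17}$$

*Proof.* As in Lemma 2.4, we may assume that each $w_j$ has finite support and that each $f_i$ is positive. We may also assume that $c_j=C_{z_j}(w_j)>0$ for all $j$, since otherwise the right hand side of (17) is zero.

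For $k=0,\dots,n$ consider the sum

$$\sum_{x,x'}f_I(x)f_J(x')\prod_{j\le k}\frac{w_j(x_j)w_j(x_j')}{c_j}\,e^{\alpha_j(x_j-z_j)+\beta_j(x_j'-z_j)}\prod_{j>k}w_j(x_j)\,e^{\theta_j(x_j-z_j)},$$

taken over the pairs with $x_j=x_j'$ for all $j>k$. Let $R_k$ be its infimum over all $\alpha_j,\beta_j,\theta_j$. Then

$$R_0=C_z(wf_If_J),\qquad R_n=\frac{C_z(wf_I)\,C_z(wf_J)}{C_z(w)}.$$

We show that $R_{k-1}\ge R_k$.

Fix the parameters with index $j\ne k$. Let $K(s,t)$ be the part of the sum defining $R_k$ on which $x_k=s$ and $x_k'=t$, with the factor belonging to $j=k$ omitted. The required inequality follows from (16) with $w=w_k$, so we check the hypotheses of Lemma 4.1.

Let $a=a'+a''$ be the splitting of column $k$. Let $Z$ be the sum (4) for the matrix $A^{(k-1)}$ with this column deleted. Then $K(s,t)=Z(sa'+ta'')$. Since $A^{(k-1)}$ is TU, inequality (6) with $d=a'$ gives (i).

Since $A^{(k)}$ is TU, we may include either $s$ or $t$ among the summation variables, with weight $r$. The last assertion of Lemma 2.2 then gives (ii). □

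### 4.3 Network matrices and their transposes

In a *network matrix* the rows correspond to the arcs of a directed tree, and each column is the signed incidence vector of a path in the tree. Network matrices and their transposes are TU [18]. Network matrices describe link loads in a tree, and also the row and column sums of a table. Their transposes describe sums over time intervals and over laminar families of sets.

**Lemma 4.2.**

*(a) Every partition of the rows of a transposed network matrix is separable.*

*(b) If $A$ is a network matrix and $J$ consists of one pendant arc of the tree, then the partition is separable.*

*Proof.* (a) Here the columns are arcs and the rows are paths. Choose a root, and order the arcs so that each arc precedes its ancestors. After the first $k$ arcs are split, the others form a subtree containing the root. Glue two copies of the tree along this subtree. Place the paths of $I$ in the first copy and those of $J$ in the second. This represents $A^{(k)}$ as a transposed network matrix.

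(b) A path that uses a pendant arc has it at one end. Both parts of a split column are therefore paths, possibly empty, in the same tree. □

**Theorem 4.2.** *Let $X_1,\dots,X_n$ be independent with arbitrary logconcave probability functions, and let the $f_i$ be bounded and logconcave.*

*(a) Let $A$ be a transposed network matrix, and let $I,J$ be any partition of its rows. If $wf_I$ and $wf_J$ are nonzero and have the same barycenter, then*

$$E\big[f_I(X)f_J(X)\big]\ge Ef_I(X)\;Ef_J(X).$$

*(b) Let $A$ be a network matrix or a transposed network matrix. Then*

$$E\prod_{i=1}^mf_i(Y_i)\ge\prod_{i=1}^mC_{EX}\big(wf_{\{i\}}\big).\tag{18}$$

*The $i$th factor on the right equals $Ef_i(Y_i)$ if $E[Xf_i(Y_i)]=EX\cdot Ef_i(Y_i)$.*

*Proof.* For (a), apply (17) at the common barycenter and use Lemma 2.3(c), together with $C_z(w)\le1$.

For (b), take $z=EX$, so that $C_z(w)=1$. Remove the rows one by one, using Lemma 4.2 and (17). In the network case remove a pendant arc each time. The remaining matrix stays in the same class, so the induction proves (18). The last assertion is Lemma 2.3(c). □

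**Corollary 4.1.** *Let $A$ be a network matrix or a transposed network matrix, and let the $X_j$ be independent and logconcave. Then (3) holds in each of the following cases.*

*(a) $A$ is a 0–1 matrix, the $X_j$ are identically distributed (for example, geometric with a common parameter), and the intervals are centered.*

*(b) Each $X_j$ is symmetric about its mean, and each interval is symmetric about $EY_i$.*

*Proof.* We check the condition in Theorem 4.2(b). In case (a) it holds by independence for the coordinates with $a_{ij}=0$. For the other coordinates it follows from centering and exchangeability. In case (b) it follows from the reflection $X\mapsto2EX-X$. □

## 5 Applications and examples

### 5.1 A convex programming problem

Consider case (P) or (B). Write $\kappa_i(l,u)$ for the quantity (12) with $\mu=EY_i$ and $f_i$ the indicator of $[l,u]$. By (14), the probabilistic constraint in (1) is satisfied if there are integer vectors $l\le u$ with

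$$T_1x\le l,\qquad u\le T_2x,\qquad\sum_{i=1}^m\ln\kappa_i(l_i,u_i)\ge\ln p.\tag{19}$$

**Theorem 5.1.** *On the pairs $l\le u$ in the support of $W_{i,EY_i}$, the function $\ln\kappa_i(l,u)$ is the restriction of a concave function of two real variables, with values in $[-\infty,\infty)$.*

*Proof.* Fix $\theta$, and let $U_\theta(l,u)$ be the sum in (12). Interpolate $\ln U_\theta$ linearly on the triangles cut out by the lines on which $l$, $u$ or $u-l$ is an integer.

On any bounded range of $(l,u)$, the function $U_\theta$ is a sum of type (4) with one variable and two rows. The weights of these rows are indicators of half-lines, and their shifts are $-l$ and $-u$. Concavity across an edge of the triangulation is exactly (6), with $a=(1,0)^T$, $(0,1)^T$ or $(1,1)^T$. Thus the interpolation is concave on its convex domain. Its infimum over $\theta$ is the required function. □

Hence (19) has a convex continuous relaxation that is exact at integer points, as in the one-sided method of [12].

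For a numerical illustration, let $Y_i$ be Poisson with mean 4, and take the interval $[1,8]$, which is not centered. Its probability is $0.9603$, while $\kappa_i(1,8)=0.9600$, both to four decimals. For twenty such constraints with a TU 0–1 matrix, (14) shows that the joint probability exceeds $0.44$. Boole's inequality gives only $0.206$.

### 5.2 One-sided constraints

In case (P), the bound (13) with the best choice of $\mu$ is at least as strong as (2). To see this, put

$$D(\mu,\nu)=\mu\ln(\mu/\nu)-\mu+\nu,$$

and let $F_\nu$ be the Poisson distribution function with parameter $\nu$. For $\mu=Az$ with $z\ge0$, inequality (13) gives

$$\ln E\prod_if_i(Y_i)\ge-\sum_jD(z_j,\lambda_j)+\sum_i\ln\kappa_i(a_iz).\tag{20}$$

Let $f_i$ be the indicator of $Y_i\le u_i$, where $u_i\ge0$. Then

$$\ln\kappa_i(\mu)=\inf_{\nu>0}\big(D(\mu,\nu)+\ln F_\nu(u_i)\big).$$

This is nonincreasing in $\mu$, because both terms decrease when the same positive number is added to $\mu$ and $\nu$.

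Let $\nu_i=EY_i$ and $t_i=E(Y_i\mid Y_i\le u_i)/\nu_i$. By Lemma 2.3(c),

$$\ln\kappa_i(t_i\nu_i)=\nu_iD(t_i,1)+\ln P(Y_i\le u_i).$$

Choose $z_j=\lambda_j\min\{t_i: a_{ij}=1\}$, taking the minimum to be $1$ for a zero column. Then

$$a_iz\le t_i\nu_i,\qquad\sum_jD(z_j,\lambda_j)\le\sum_i\nu_iD(t_i,1).$$

The right hand side of (20) is therefore at least $\sum_i\ln P(Y_i\le u_i)$.

### 5.3 The number of 0–1 solutions

**Corollary 5.1.** *Let $A$ be TU with no zero row, and let $z\in[0,1]^n$ be such that $b=Az$ is integral. Let $N_i$ be the number of nonzero entries of row $i$, and let $k_i$ be $b_i$ plus the number of its negative entries. Then, with the convention $0^0=1$,*

$$\#\{x\in\{0,1\}^n:Ax=b\}\ \ge\ \prod_{j=1}^n\frac1{z_j^{z_j}(1-z_j)^{1-z_j}}\ \prod_{i=1}^m\binom{N_i}{k_i}\frac{k_i^{k_i}(N_i-k_i)^{N_i-k_i}}{N_i^{N_i}}.\tag{21}$$

*Proof.* Apply (13) with $n_j=1$, $p_j=1/2$, $\mu=b$, and $f_i$ the indicator of $\{b_i\}$. The numbers $\kappa_i(b_i)$ are the factors of the second product. The infimum in (13) is at least

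$$\prod_j\inf_\eta Ee^{\eta(X_j-z_j)}=2^{-n}\prod_jz_j^{-z_j}(1-z_j)^{z_j-1}.\qquad□$$

By subadditivity of entropy, the maximum over $z$ of the first product in (21) is an upper bound for the same number. The $i$th factor of the second product is of order $\min(k_i,N_i-k_i)^{-1/2}$, and it equals $1$ if this minimum is zero.

Two classical bounds are special cases of (21).

- For a $d$-regular bipartite graph on $2N$ vertices, the choice $z_j=1/d$ gives at least $\big((d-1)^{d-1}/d^{d-2}\big)^N$ perfect matchings. This is Schrijver's bound [19], whose base is known to be best possible.
- For a graph with even degrees $d_v$, the directed incidence matrix and $z_j=1/2$ give at least $\prod_v2^{-d_v/2}\binom{d_v}{d_v/2}$ Eulerian orientations, which is the bound of [17].

In the Poisson case, Theorem 3.3 gives

$$P(AX=b)\ge\prod_{i=1}^m\frac{b_i^{b_i}e^{-b_i}}{b_i!}$$

whenever $A$ is a TU 0–1 matrix and $b=A\lambda$ is integral. For the row and column sums of an $N\times N$ table, this says that a doubly stochastic matrix has permanent at least $e^{-N}$. That is the exponential rate in van der Waerden's inequality.

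## 6 Conclusion

For Poisson variables, and for binomial variables with a common success probability, the 0–1 matrices that admit the product bound for all centered two-sided constraints are exactly the totally unimodular ones. For arbitrary intervals a modified product bound holds, and it leads to a problem with a convex relaxation. In the binomial case the modified bound also covers signed totally unimodular matrices and unequal parameters.

For general logconcave variables we have proved less. The product bound is established for network matrices and their transposes, and the inequality for two groups of constraints is established for separable partitions. We do not know whether (17) holds for every partition of the rows of every totally unimodular matrix.
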